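# How Much Padding Do Invertible Networks Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural ODEs, invertible residual networks and coupling flows become more expressive when their input is padded with extra coordinates. Appending $p$ zeros is known to suffice for every homeomorphism of a compact subset of $\mathbb R^p$, while the standard obstructions disappear after a single zero. We show that the worst-case requirement is $\Theta(p)$ and determine it exactly in two settings. For smooth conditional maps of a ball with a $q$-dimensional context, it is $\min(p,q+1)$, so doubling the dimension is optimal for conditional flows. For smooth maps of a tube around an $s$-dimensional manifold with $p\ge2s+1$, it is $s+1$. The lower bounds hold for every continuous injective architecture with an affine readout. Linear padding remains necessary when the distortion of the target, the diameter of its domain and the permitted error are all absolute constants.

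## 1 Introduction

An invertible network cannot merge two inputs. This property provides exact inverses and tractable likelihoods, but it also restricts neural ODEs (Chen et al., 2018), invertible residual networks (Behrmann et al., 2019) and coupling flows (Dinh et al., 2017). The usual remedy is to pad $x\in\mathbb R^p$ to $(x,0)\in\mathbb R^{p+k}$ (Dupont et al., 2019), with $k$ chosen by tuning. This paper asks how large $k$ must be when the target is itself invertible.

The available upper bounds are of two kinds. Zhang et al. (2020) show that $k=p$ suffices for homeomorphisms of subsets of $\mathbb R^p$; the underlying doubling argument goes back to Klee (1955). Koehler et al. (2021) implement it with three additive couplings, and Tian and Shen (2024) use a conditional version. For diffeomorphisms of the whole space, little or no padding is needed (Teshima et al., 2020; Lyu et al., 2022).

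The lower bounds are much weaker. They rest on orientation, nested spheres or linking (Dupont et al., 2019; Zhang et al., 2020; Ren and Lim, 2026), and one extra coordinate removes each of these obstructions. Hwang (2023) and Kuehn and Kuntz (2023) find further obstructions for non-injective targets, and Puthawala et al. (2022) study knotting for injective flows. We know of no invertible target in this literature that was shown to require $k\ge2$. The answer could therefore have been anywhere between $1$ and $p$.

Our contributions are the following.

**1). Conditional flows.** The optimal padding for a $q$-dimensional context is $\min(p,q+1)$. Below this threshold, there is a family of rotations on which no model beats the zero function.

**2). Unconditional flows.** The optimal padding near an $s$-dimensional manifold is $s+1$ when $p\ge2s+1$. Over all compact domains it lies between $\lceil p/2\rceil$ and $p$. We do not determine the constant in this last range.

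**3). A criterion for individual targets.** In an explicit range of dimensions, a given padding suffices if and only if the padded Jacobian of the target is null-homotopic.

The tools are classical. We use odd maps of spheres as in Haefliger and Hirsch (1962), the characteristic-class argument behind parametrized Borsuk–Ulam theorems (Dold, 1988), and general position (Whitney, 1936; Sauer et al., 1991). The role of reflections in the topology of Stiefel manifolds is described by James (1976). What we add are the hard targets and the matching bounds for invertible networks.

Section 2 sets up the problem. Sections 3 and 4 treat conditional and unconditional flows. Section 5 gives the proof strategy and the criterion, and Section 6 concludes. The Appendix contains the proofs.

## 2 Padding and approximation accuracy

### 2.1 Targets and models

Let $K\subset\mathbb R^p$ and $Z\subset\mathbb R^d$ be compact. A *target* is a continuous map $T:K\times Z\to\mathbb R^p$ such that $T(\cdot,z)$ is injective for each context $z$. It is *unconditional* if $Z$ is a point. Throughout, $m=p+k$, $\iota x=(x,0)\in\mathbb R^m$, and $|\cdot|$ is the Euclidean norm.

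**Assumption 1 (Injective model).** The model has the form $f(x,z)=W\Psi(x,z)+c$, where $W\in\mathbb R^{p\times m}$ and $c\in\mathbb R^p$. The map $\Psi:\mathbb R^p\times\mathbb R^d\to\mathbb R^m$ is continuous, and $\Psi(\cdot,z)$ is injective for every $z\in\mathbb R^d$.

This covers all the architectures above, at any depth, width and conditioning. It also allows zero padding to be replaced by a learned injective lift. The best achievable error is
$$
\mathcal E_k(T)=\inf_f\ \sup_{K\times Z}|f-T|,
$$
where $f$ ranges over the models in Assumption 1.

For upper bounds we demand more. A *smooth flow* $\Phi(\cdot,z)$ is the time-one map of $\dot y=V(t,y,z)$ on $\mathbb R^m$, with $V$ smooth and compactly supported. It *realizes* $T$ if $\Phi(\iota x,z)=\iota T(x,z)$ on $K\times Z$. We call $k$ *sufficient* for $T$ if this identity can be met to any uniform accuracy both by a ReLU neural ODE and by a ReLU invertible residual network. In that case $\mathcal E_k(T)=0$.

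**Proposition 1 (Doubling).** *The padding $k=p$ is sufficient for every target.*

This is the known upper bound. We include its short proof for completeness.

### 2.2 Data near a manifold

**Assumption 2 (Smooth target on a tube).** The sets $M\subset\mathbb R^p$ and $Z\subset\mathbb R^d$ are compact smooth submanifolds without boundary, of dimensions $s<p$ and $q$. The domain is $K=\{x:\operatorname{dist}(x,M)\le\delta\}$, where $\delta>0$ is less than the reach of $M$. The target is smooth near $K\times Z$, and $D_xT$ is invertible on $K\times Z$.

Each point of $K$ is then uniquely $x+v$, where $x\in M$, $v\perp T_xM$ and $|v|\le\delta$. This models data on $M$ observed with bounded noise. The unit ball is the case $M=\{0\}$, $\delta=1$. Table 1 collects the results.

*Table 1: Worst-case padding.*

| Task | Targets | Optimal padding | Result |
|---|---|---|---|
| Conditional | Smooth, on a ball, $\dim Z=q\ge1$, $p\ge2$ | $\min(p,q+1)$ | Theorem 2 |
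| Conditional | All, $p\ge2$ | $p$ | Proposition 1, Theorem 2 |
| Unconditional | Smooth, on a tube, $p\ge2s+1\ge3$ | $s+1$ | Theorem 3 |
| Unconditional | All, $p\ge3$ | Between $\lceil p/2\rceil$ and $p$ | Corollary 4 |
| Unconditional | Bounded distortion and diameter, fixed error | $\Theta(p)$ | Theorem 5 |

## 3 Conditional flows

**Theorem 2 (Conditional flows).** *Let $p\ge2$, $q\ge1$, and let $K$ be the unit ball of $\mathbb R^p$.*

*(i) The padding $\min(p,q+1)$ is sufficient for every target on $K$ that satisfies Assumption 2 with $\dim Z=q$.*

*(ii) There are a connected compact $q$-dimensional manifold $Z$ and a smooth map $O:Z\to SO(p)$ such that $T(x,z)=O(z)x$ satisfies*
$$
\mathcal E_k(T)=1\qquad\text{for every }k<\min(p,q+1).
$$

**A sharp transition.** The zero function has error $1$ on this target. The optimal error thus stays at its trivial value until the threshold and then drops to zero. Each individual map $T(\cdot,z)$ is a rotation and needs no padding. The difficulty comes entirely from continuous dependence on the context.

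**Comparison with the doubling constructions.** Taking $q=p-1$ shows that a conditional flow needs $2p$ state coordinates in general. No other architecture in Assumption 1 improves on the three-layer padded construction of Koehler et al. (2021) and Tian and Shen (2024) by even one coordinate. The hard contexts form a projective space, so this lower bound does not concern contexts that fill a cube.

## 4 Unconditional flows

### 4.1 The role of intrinsic dimension

**Theorem 3 (Unconditional flows).** *Let $s\ge1$ and $p\ge2s+1$.*

*(i) The padding $s+1$ is sufficient for every unconditional target that satisfies Assumption 2 with $\dim M=s$.*

*(ii) For every $\eta>0$ there is such a target, with $M$ connected, $T(K)=K$ and $T\circ T=\mathrm{id}$, for which*
$$
\mathcal E_k(T)\ge(1-\eta)\delta\qquad\text{for every }k\le s.
$$

For $s=1$ and $p=3$, the hard target reflects a solid torus across a Möbius band. In general $M$ is a projective space, and the target fixes it pointwise. The obstruction therefore lies wholly in the noise directions.

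Let $k^*(p)$ be the least $k$ such that $\mathcal E_k(T)=0$ for every unconditional target in dimension $p$. Combining Proposition 1 with Theorem 3 at $s=\lfloor(p-1)/2\rfloor$ gives the following.

**Corollary 4 (All compact domains).** *For $p\ge3$, we have $\lceil p/2\rceil\le k^*(p)\le p$.*

**Comparison with Zhang et al. (2020).** The hard targets are self-diffeomorphisms of compact connected smooth domains, so they fall within the setting of that paper. Its padding of $p$ coordinates is consequently optimal within a factor of two.

### 4.2 A bound with dimension-free constants

The tube in Theorem 3 may be thin. The next result shows that thinness is not the cause of the lower bound.

**Theorem 5 (Constant error at constant distortion).** *There is an absolute constant $c_0>0$ with the following property. For every sufficiently large $p$, there is an unconditional target on a compact subset of the ball of radius $3$ in $\mathbb R^p$ such that*
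$$
\tfrac12|x-x'|\le|T(x)-T(x')|\le\tfrac32|x-x'|
$$
*for all $x,x'$ in its domain, and $\mathcal E_k(T)\ge1/32$ for every $k\le c_0p$.*

**Finite training sets.** Suppose that a $\Lambda$-Lipschitz model with $k\le c_0p$ fits this target to accuracy $1/64$ on a $\rho$-dense subset of its domain. Then $1/32\le1/64+(\Lambda+3/2)\rho$. Hence $\Lambda\ge1/(64\rho)-3/2$, which diverges as the sample fills the domain.

## 5 Core proof strategy

The proofs have three ingredients.

**Turning accuracy into a homotopy.** We record the difference between the model's states at antipodal points of a small sphere. Injectivity keeps this difference nonzero as the center of the sphere slides to the origin, even after the sphere leaves $K$.

**Obstructing the homotopy.** If the target acts on these spheres by reflections indexed by $\mathbb{RP}^s$, such a homotopy requires $s+1$ extra dimensions.

**Building a flow from a homotopy.** In the other direction, we shrink the tube toward $M$, move $M$ together with its normal directions, and expand the tube again.

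### 5.1 Theory for odd homotopies

Let $B$ be a compact manifold and let $G:B\to GL_p(\mathbb R)$ be continuous. Call $G$ *$k$-contractible* if there is a continuous map
$$
H:[0,1]\times B\times S^{p-1}\to\mathbb R^{p+k}\setminus\{0\}
$$
such that $H_t(b,-u)=-H_t(b,u)$, the map $H_0(b,\cdot)$ does not depend on $b$, and $H_1(b,u)=\iota G_bu$.

**Lemma 6 (From models to homotopies).** *Let $b\mapsto(x_b,z_b)\in\mathbb R^p\times\mathbb R^d$ be continuous and let $\rho>0$. Suppose that a model in Assumption 1 satisfies*
$$
\big\langle f(x_b+\rho u,z_b)-f(x_b-\rho u,z_b),\,G_bu\big\rangle>0\qquad(b\in B,\ u\in S^{p-1}).\tag{1}
$$
*Then $G$ is $k$-contractible.*

We write points of $\mathbb{RP}^s$ as unit vectors $b\in S^s$ up to sign.

**Lemma 7 (Fields of reflections).** *Let $1\le s<p$, let $n:S^s\to S^{p-1}$ be continuous and odd, and put $R_b=I-2n(b)n(b)^\top$. If $R:\mathbb{RP}^s\to GL_p(\mathbb R)$ is $k$-contractible, then $k\ge s+1$.*

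### 5.2 A criterion for individual targets

Let $\mathrm{Inj}(p,m)$ be the space of injective linear maps $\mathbb R^p\to\mathbb R^m$. Under Assumption 2, the *padded Jacobian* is
$$
J=\iota D_xT:\ M\times Z\to\mathrm{Inj}(p,m).
$$

**Theorem 8 (Jacobian criterion).** *Under Assumption 2, let $k\ge1$ and $p+k\ge2s+q+2$.*

*(i) A smooth flow on $\mathbb R^{p+k}$ realizes $T$ if and only if $J$ is homotopic to a constant. In that case $k$ is sufficient for $T$.*

*(ii) If $J$ is not homotopic to a constant and $s+q\le2k-2$, then $\mathcal E_k(T)>0$.*

*In particular, $k=s+q+1$ is sufficient for every target in Assumption 2.*

## 6 Conclusion

The padding required by an invertible network grows with the intrinsic dimension of its data and its context. For conditional flows, doubling the state dimension is exactly optimal. For unconditional flows, the answer is exact near manifolds of dimension below $p/2$ and is known within a factor of two over all compact domains. That factor remains open. These results concern uniform approximation of maps, and they do not assert an obstruction to matching distributions.

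## Appendix A. Proofs

The standard facts (F1)–(F5) and Lemmas 9 and 10 are stated in Section A.4.

### A.1 Proofs for Section 5

**Proof of Lemma 6.** The matrix $W$ is surjective. Otherwise we could choose $u$ with $G_bu$ orthogonal to its range, contradicting (1). Complete $W$ to an invertible $m\times m$ matrix $\widetilde W$ by appending $k$ rows, and set
$$
H_t(b,u)=\widetilde W\big[\Psi(tx_b+\rho u,tz_b)-\Psi(tx_b-\rho u,tz_b)\big].
$$
This map is continuous and odd in $u$. It never vanishes, by injectivity, and $H_0$ does not depend on $b$.

By (1), $\langle H_1(b,u),\iota G_bu\rangle>0$. The segment from $H_1(b,u)$ to $\iota G_bu$ therefore avoids the origin. Appending this straight-line homotopy, which is also odd, proves the lemma. ∎

**Proof of Lemma 7.** Suppose that $k\le s$. After appending zero coordinates to $H$, we may assume that $m=p+s>p$.

*Step 1: normalizing $H_0$.* Odd maps $S^{p-1}\to\mathbb R^m\setminus\{0\}$ are the sections of a bundle over $\mathbb{RP}^{p-1}$ with fiber $\mathbb R^m\setminus\{0\}$. This fiber is $(m-2)$-connected, and $p-1\le m-2$. By (F1), $H_0$ is homotopic to $\iota$ through such maps. We may thus assume that $H_0(b,u)=\iota u$.

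*Step 2: closing the homotopy into a loop.* Define a rank-$p$ Euclidean vector bundle over $S^1\times\mathbb{RP}^s$ by
$$
E=\big([0,1]\times\mathbb{RP}^s\times\mathbb R^p\big)\big/\ (1,b,u)\sim(0,b,R_bu).
$$
Since $H_1(b,u)=H_0(b,R_bu)$, the map $H$ descends to a nowhere-zero, fiberwise odd map from the sphere bundle of $E$ to $\mathbb R^m$.

Let $\lambda$ be the tautological line bundle on the projective bundle $P(E)$, and let $\xi=w_1(\lambda)$. All cohomology has coefficients in $\mathbb Z/2$. The odd map is a nowhere-zero section of $\operatorname{Hom}(\lambda,\mathbb R^m)\cong\lambda^{\oplus m}$. Hence
$$
\xi^{p+s}=w_m(\lambda^{\oplus m})=0.\tag{2}
$$

*Step 3: computing $\xi^{p+s}$.* We have
$$
H^*(S^1\times\mathbb{RP}^s)=(\mathbb Z/2)[\tau,a]/(\tau^2,a^{s+1}).
$$
Let $L$ be the line bundle spanned by $n(b)$. Because $n$ is odd, the map $rb\mapsto rn(b)$ identifies the tautological bundle of $\mathbb{RP}^s$ with $L$. Thus $w_1(L)=a$.

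The gluing map is $-1$ on $L$ and the identity on $L^\perp$. Therefore $E=(L\otimes\mu)\oplus L^\perp$, where $\mu$ is the Möbius bundle of the circle. The Whitney product formula gives
$$
w(E)=\frac{1+a+\tau}{1+a}=1+\tau(1+a+\dots+a^s).
$$
Since $s\le p-1$, (F3) now yields
$$
\xi^p=\tau\sum_{i=0}^sa^i\xi^{p-1-i}.
$$
Multiplying by $\tau$ shows that $\tau\xi^p=0$. Multiplying instead by $\xi^s$ gives
$$
\xi^{p+s}=\tau\sum_{i=0}^sa^i\xi^{p-1+s-i}=\tau a^s\xi^{p-1}.
$$
This class is nonzero by (F3), which contradicts (2). ∎

**Proof of Theorem 8(i).** If $\Phi$ realizes $T$, then $(x,z)\mapsto D_x[\Phi(\iota x,z)]$ extends $J$ to the contractible space $\mathbb R^p\times\mathbb R^d$. So $J$ is homotopic to a constant.

Conversely, suppose that $J$ is homotopic to a constant. Since $k\ge1$, the space $\mathrm{Inj}(p,m)$ is connected. Hence there is a homotopy $J_t$ on $B=M\times Z$ with $J_0=\iota$ and $J_1=J$.

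*Step 1: moving $M$.* For $A\in\mathbb R^{m\times p}$, put
$$
F^0_t(x,z)=(1-t)\iota x+t\,\iota T(x,z)+t(1-t)Ax.
$$
We claim that for almost every $A$, all the maps $F^0_t(\cdot,z)$ are injective immersions on $M$. This is clear at $t=0$ and $t=1$.

For $0<t<1$, a failure of injectivity prescribes $A(x-x')$ as a smooth function of $(t,x,x',z)$, where $x\ne x'$ lie in $M$. These parameters form a manifold of dimension $2s+q+1<m$. A failure of immersion prescribes $Au$ as a smooth function of $(t,x,u,z)$, where $u$ is a unit vector in $T_xM$. These parameters form a manifold of dimension $2s+q<m$. Lemma 9 excludes both failures, and we fix such an $A$.

*Step 2: moving the normal directions.* Restrict $J_t$ and $D_xF^0_t$ to $T_xM$. This gives two sections of a bundle over $[0,1]\times B$ with fiber $\mathrm{Inj}(s,m)$, and they agree at $t=0,1$. The fiber is $(m-s-1)$-connected by (F2), and the base has dimension $s+q+1\le m-s-1$. By (F1), the two sections are homotopic relative to $t=0,1$.

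Restriction of injective linear maps to $T_xM$ is a fiber bundle projection. Lifting the preceding homotopy, we may deform $J_t$, keeping its ends fixed, until it agrees with $D_xF^0_t$ on $T_xM$.

Then $C_t=J_t-D_xF^0_t$ vanishes on $T_xM$, and $C_0=C_1=0$. We may assume that $C$ is smooth. To see this, approximate it uniformly by a smooth map, compose with the projection onto $(T_xM)^\perp$, and cut off near $t=0,1$. A sufficiently close approximation keeps $D_xF^0_t+C_t$ injective. In tubular coordinates, define
$$
F_t(x+v,z)=F^0_t(x+v,z)+C_t(x,z)v.
$$
Then $F_0=\iota$ and $F_1=\iota T$ on $K\times Z$. Each $F_t(\cdot,z)$ is injective on $M$, and its full derivative $D_xF^0_t+C_t$ is injective at every point of $M$.

*Step 3: passing to a thin tube.* For some $\epsilon\in(0,1)$, all the maps $F_t(\cdot,z)$ are injective immersions on the tube of radius $\epsilon\delta$. The rank condition follows from compactness.

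If injectivity failed for every $\epsilon$, there would be $t_i$, $z_i$ and points $x_i\ne x_i'$ approaching $M$ with $F_{t_i}(x_i,z_i)=F_{t_i}(x_i',z_i)$. Pass to limits $t,z,x,x'$ along a subsequence. If $x\ne x'$, this contradicts injectivity on $M$. If $x=x'$, any limit of $(x_i-x_i')/|x_i-x_i'|$ is a unit vector in the kernel of $D_xF_t(x,z)$, which is also impossible.

*Step 4: constructing the flow.* Let $r_\alpha(x+v)=x+\alpha v$. Concatenate the following three families:

- $\iota\circ r_\alpha$, as $\alpha$ decreases from $1$ to $\epsilon$;
- $F_t(r_\epsilon(\cdot),z)$, as $t$ increases from $0$ to $1$;
- $\iota T(r_\alpha(\cdot),z)$, as $\alpha$ increases from $\epsilon$ to $1$.

Reparametrize each family to be stationary near its ends. The result is a smooth family $\Gamma_t(\cdot,z)$ of injective immersions of $K$, with $\Gamma_0=\iota$ and $\Gamma_1=\iota T$.

The map $(t,x,z)\mapsto(t,\Gamma_t(x,z),z)$ is an injective immersion on the compact set $[0,1]\times K\times Z$. It therefore embeds a neighborhood of that set in $\mathbb R\times\mathbb R^p\times Z$. Using submanifold charts and a partition of unity, choose a smooth compactly supported $V$ such that
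$$
V(t,\Gamma_t(x,z),z)=\partial_t\Gamma_t(x,z)\qquad\text{on }[0,1]\times K\times Z.
$$
By uniqueness for ODEs, the flow of $V$ realizes $T$. Lemma 10 then shows that $k$ is sufficient.

Finally, take $k=s+q+1$. Then $p+k\ge2s+q+2$, because $s<p$. Moreover, $\mathrm{Inj}(p,m)$ is $(s+q)$-connected, so $J$ is homotopic to a constant by (F1). This proves the last assertion of the theorem. ∎

**Proof of Theorem 8(ii).** Let $G=D_xT$ on $B=M\times Z$, and let $\sigma>0$ be its least singular value there. Choose $\rho\in(0,\delta]$ so that
$$
|T(x+\rho u,z)-T(x-\rho u,z)-2\rho G_{(x,z)}u|\le\rho\sigma
$$
for all $(x,z)\in B$ and all unit vectors $u$.

Suppose that a model has error less than $\rho\sigma/2$. Its difference in (1) is then at distance less than $2\rho\sigma$ from $2\rho G_bu$, a vector of length at least $2\rho\sigma$. So (1) holds, and $G$ is $k$-contractible by Lemma 6.

After normalizing to unit length, this says that $J$ becomes null-homotopic in the space of odd maps $S^{p-1}\to S^{m-1}$. Since $\dim B\le2k-2$, (F2) and (F4) imply that $J$ is null-homotopic in $\mathrm{Inj}(p,m)$. This is a contradiction, so $\mathcal E_k(T)\ge\rho\sigma/2$. ∎

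### A.2 Proofs for Sections 2 and 3

**Proof of Proposition 1.** We follow Koehler et al. (2021), carrying the context through the layers as in Tian and Shen (2024). The map $(x,z)\mapsto(T(x,z),z)$ is a continuous injection of a compact set, so its inverse is continuous.

Given $\eta>0$, choose a polynomial map $\widehat S$ with $|\widehat S(T(x,z),z)-x|\le\eta$ on $K\times Z$. Then choose a polynomial map $\widehat T$ so close to $T$ that $|\widehat T-T|\le\eta$ and $e=x-\widehat S(\widehat T(x,z),z)$ satisfies $|e|\le2\eta$. Apply, in order, the additive couplings
$$
(x,y)\mapsto(x,\,y+\widehat T(x,z)),\qquad
(x,y)\mapsto(x+y-\widehat S(y,z),\,y),\qquad
(x,y)\mapsto(x,\,y-x).
$$
They send $(x,0)$ to $(\widehat T+e,-e)$, which is within $4\eta$ of $(T,0)$.

Each coupling is the time-one map of its own displacement field. Run these fields in succession, with smooth time weights of integral one, and cut them off away from the trajectories. This gives a smooth flow, and Lemma 10 applies. ∎

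**Proof of Theorem 2.** Part (i) follows from Proposition 1 and from Theorem 8 with $s=0$.

For (ii), put $j=\min(q,p-1)$ and regard $S^j$ as a subsphere of $S^{p-1}$. Let $Z$ be the product of $\{bb^\top:b\in S^j\}\cong\mathbb{RP}^j$ with a torus of dimension $q-j$. Set
$$
O(z)=DR_b,\qquad R_b=I-2bb^\top,\qquad D=\operatorname{diag}(-1,1,\dots,1).
$$
The choice $W=0$, $c=0$ shows that $\mathcal E_k(T)\le1$.

Suppose that a model $f$ has error $\varepsilon<1$. Then $g=Df$ also satisfies Assumption 1. Fix a point of the torus, and let $z_b$ be the corresponding context. For every unit vector $u$,
$$
\langle g(u,z_b)-g(-u,z_b),\,R_bu\rangle\ge2-2\varepsilon>0.
$$
Lemma 6, with $x_b=0$ and $\rho=1$, shows that $R$ is $k$-contractible. Lemma 7 gives $k\ge j+1=\min(p,q+1)$. ∎

### A.3 Proofs for Section 4

**Proof of Theorem 3.** Part (i) is Theorem 8 with $q=0$. We prove (ii).

*The manifold.* Following Hopf (1940), identify $b\in S^s$ with the polynomial $\sum_{i=0}^sb_iy^i$. Let $x_b\in\mathbb R^{2s+1}\subset\mathbb R^p$ be the coefficient vector of its square. Two such squares agree only if the polynomials agree up to sign. The differential $v\mapsto2bv$ is injective, because real polynomials have no zero divisors. Hence $b\mapsto x_b$ embeds $\mathbb{RP}^s$. Let $M$ be its image.

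*The normal line.* The pairs $(b,v)$ with $b\in S^s$ and $v\in T_{x_b}M$ form a manifold of dimension $2s<p$. By Lemma 9, some matrix $A\in\mathbb R^{p\times(s+1)}$ satisfies $Ab\notin T_{x_b}M$ for all $b$. Let $n(b)$ be the normalized component of $Ab$ orthogonal to $T_{x_b}M$. The map $n$ is smooth and odd.

*The target.* Put $R_b=I-2n(b)n(b)^\top$. On a fixed tube around $M$, define
$$
T(x_b+v)=x_b+R_bv,\qquad v\perp T_{x_b}M.
$$
This is a smooth involution of that tube and of every thinner one. It fixes $M$, and $R_b$ fixes $T_{x_b}M$, so $DT(x_b)=R_b$.

Restrict $T$ to the tube $K$ of radius $\delta$, which contains $x_b\pm\delta u$ for every unit vector $u$. By Taylor's theorem,
$$
|T(x_b\pm\delta u)-x_b\mp\delta R_bu|\le C\delta^2,
$$
with $C$ independent of $b$, $u$ and $\delta$. A model with error $\varepsilon$ therefore satisfies
$$
\langle f(x_b+\delta u)-f(x_b-\delta u),\,R_bu\rangle\ge2(\delta-C\delta^2-\varepsilon).
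$$
If $k\le s$, Lemmas 6 and 7 show that the right side cannot be positive. Thus $\varepsilon\ge(1-C\delta)\delta$, and it remains to take $C\delta\le\eta$. ∎

**Proof of Theorem 5.** Let $C_0$ be the constant in (F5), and put $r=\lfloor p/(C_0+1)\rfloor$. We assume that $p$ is large enough that $r\ge2$. Take $\mathcal A:\mathbb R^{r\times r}\to\mathbb R^{p-r}$ as in (F5), and put $y_b=\mathcal A(bb^\top)$ for $b\in S^{r-1}$.

Then $|y_b|\le2$, and the map $y_b\mapsto bb^\top$ is $2$-Lipschitz into the Frobenius norm. By Kirszbraun's theorem it has a $2$-Lipschitz extension $Q:\mathbb R^{p-r}\to\mathbb R^{r\times r}$. With $\delta=1/16$, define
$$
K=\Big\{(y,v):\min_b|y-y_b|\le\delta,\ |v|\le\delta\Big\},\qquad
T(y,v)=(y,\ v-2Q(y)v).
$$
The set $K$ lies in the ball of radius $3$. Let $R_b$ be the reflection along $n(b)=(0,b)$.

Take $x=(y,v)$ and $x'=(y',v')$ in $K$, and any $b$ with $|y-y_b|\le\delta$. Then
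$$
T(x)-T(x')-R_b(x-x')=-2\big(0,\ (Q(y)-bb^\top)(v-v')+(Q(y)-Q(y'))v'\big).
$$
Consequently,
$$
|T(x)-T(x')-R_b(x-x')|\le4\delta\big(|v-v'|+|y-y'|\big)\le\tfrac12|x-x'|.\tag{3}
$$
This proves the two Lipschitz bounds.

Now apply (3) to the points $x_b\pm\delta u$, where $x_b=(y_b,0)$. A model with error $\varepsilon$ satisfies
$$
\langle f(x_b+\delta u)-f(x_b-\delta u),\,R_bu\rangle\ge\delta-2\varepsilon.
$$
If $k\le r-1$, Lemmas 6 and 7 force $\varepsilon\ge\delta/2=1/32$. For large $p$, this covers every $k\le c_0p$ with $c_0=1/(2C_0+2)$. ∎

### A.4 Auxiliary results

We use the following published facts. For (F1)–(F3), see Steenrod (1951) and Husemoller (1994).

**(F1)** Consider a fiber bundle with $r$-connected fiber over a finite complex of dimension at most $r$. Any two sections that agree on a subcomplex are homotopic relative to that subcomplex.

**(F2)** For $n<m$, the space $\mathrm{Inj}(n,m)$ deformation retracts onto the Stiefel manifold of orthonormal $n$-frames in $\mathbb R^m$, which is $(m-n-1)$-connected.

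**(F3)** Let $E$ be a real rank-$p$ bundle over a finite complex $X$, and let $\xi$ be the first Stiefel–Whitney class of the tautological line bundle on $P(E)$. Then $H^*(P(E);\mathbb Z/2)$ is free over $H^*(X;\mathbb Z/2)$ with basis $1,\xi,\dots,\xi^{p-1}$, and $\xi^p=\sum_{i=1}^pw_i(E)\xi^{p-i}$.

**(F4)** (Haefliger and Hirsch, 1962; see also James, 1976.) For $k\ge1$, the inclusion of the Stiefel manifold of $p$-frames in $\mathbb R^{p+k}$ into the space of odd maps $S^{p-1}\to S^{p+k-1}$ is $(2k-1)$-connected. It thus induces a bijection on homotopy classes of maps from complexes of dimension at most $2k-2$.

**(F5)** (Candès and Plan, 2011.) There is an absolute constant $C_0$ with the following property. Whenever $N\ge C_0r$, some linear map $\mathcal A:\mathbb R^{r\times r}\to\mathbb R^N$ satisfies $\frac12\|X\|_F\le|\mathcal AX|\le2\|X\|_F$ for every $X$ of rank at most two.

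**Lemma 9 (Generic matrices).** *Let $P$ be a smooth manifold of dimension less than $N$. Let $u:P\to\mathbb R^n\setminus\{0\}$ and $\phi:P\to\mathbb R^N$ be smooth. Then almost every $A\in\mathbb R^{N\times n}$ satisfies $Au(\pi)\ne\phi(\pi)$ for all $\pi\in P$.*

*Proof.* For each $\pi$, the map $A\mapsto Au(\pi)$ is surjective. Hence $\{(\pi,A):Au(\pi)=\phi(\pi)\}$ is a smooth manifold of dimension $\dim P+Nn-N<Nn$. Its projection to $\mathbb R^{N\times n}$ has measure zero. ∎

**Lemma 10 (Neural realization).** *Every smooth flow is a uniform limit, on compact sets of states and contexts, of ReLU neural ODEs and of ReLU invertible residual networks.*

*Proof.* Let $V$ be $\ell$-Lipschitz in $y$. By universal approximation (Leshno et al., 1993), some ReLU network $V_\theta$ is within $\eta$ of $V$ on the closed unit neighborhood of the relevant trajectories. If $\eta e^\ell<1$, Grönwall's inequality keeps the trajectories of $V_\theta$ within $\eta e^\ell$ of those of $V$.

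The network $V_\theta$ is globally Lipschitz, so its Euler scheme with $N$ steps converges uniformly on compact sets. Once $N>\operatorname{Lip}(V_\theta)$, each step $y\mapsto y+N^{-1}V_\theta(i/N,y,z)$ is an invertible residual block. ∎
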